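# Gradient-Free Methods with Few Accurate Evaluations for Nonsmooth Multi-Fidelity and Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free methods in dimension $d$ use on the order of $d$ function values and tolerate a bias of only about $d^{-1/2}$ in them. When accuracy is expensive, as in stochastic compositional optimization (SCO), existing analyses multiply these two costs. We show that the costs can be added. Given Lipschitz approximations of a nonconvex nonsmooth objective, our method finds a $(\delta,\epsilon)$-Goldstein stationary point, for fixed $\delta$ and $\epsilon$, while only $\tilde{\mathcal O}(1+\eta^2d)$ of its evaluations are more accurate than $\eta$. This holds at all accuracy levels simultaneously, and we prove a matching lower bound. If accuracy $\eta$ costs $\eta^{-\alpha}$, the optimal total cost is therefore $\tilde\Theta(d+d^{\alpha/2})$ rather than $d^{1+\alpha/2}$. For convex nonsmooth SCO, we also determine the dependence on the tolerances: the zeroth-order complexity is $\tilde\Theta((d+\delta^{-2})\epsilon^{-2})$.

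## 1 Introduction

We study the minimization of a Lipschitz function $\Phi\colon\mathbb R^d\to\mathbb R$, possibly nonconvex and nonsmooth, whose values become more expensive as they become more accurate. The guiding example is the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\ \Phi(x)=f(g(x)),\qquad f(y)=\mathbb E[F(y;\xi)],\qquad g(x)=\mathbb E[G(x;\zeta)]\in\mathbb R^m. \tag{1}$$

Here an evaluation with bias $\eta$ takes about $\eta^{-2}$ inner samples.

Liu, Luo and Low [1] proposed gradient-free methods that find a $(\delta,\epsilon)$-Goldstein stationary point of (1) with $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ oracle calls. They asked for lower bounds and faster methods. Their algorithms estimate the inner function to full accuracy along every random direction, so the cost of an iteration is the number of directions times the cost of one accurate value.

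This product is not specific to SCO, and both factors appear unavoidable. The number of evaluations must grow linearly in $d$ [15], and a bias much larger than $d^{-1/2}$ defeats every method with polynomially many queries [9]. When accuracy $\eta$ costs $\eta^{-\alpha}$, the product is $d^{1+\alpha/2}$.

We show that almost all evaluations can nevertheless be coarse. Our multi-fidelity gradient-free method (MF-GFM) makes only $\tilde{\mathcal O}(1+\eta^2d)$ evaluations more accurate than $\eta$, which is optimal. These are far too few to estimate a gradient. The method uses them to steer a short random walk toward points where the errors of the coarse gradients cancel.

We then consider convex nonsmooth SCO under the assumptions of [1]. Querying the two layers separately gives upper and lower bounds that match up to logarithmic factors in all parameters. This answers both questions of [1] in the convex case. Table 1 collects the results.

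**Table 1.** Zeroth-order complexities. The first two rows fix $\delta$ and $\epsilon$, and their baseline is the method of [8] run at a single accuracy. The third row assumes bounded Lipschitz constants.

| Problem | Baseline | This work | Reference |
|---|---|---|---|
| Exact evaluations, given a surrogate with error $\eta\gg d^{-1/2}$ | $d$ | $\tilde\Theta(\eta^2d)$ | Corollary 4.3 |
| Total cost when accuracy $\eta$ costs $\eta^{-\alpha}$ | $d^{1+\alpha/2}$ | $\tilde\Theta(d+d^{\alpha/2})$ | Corollary 4.3 |
| Nonconvex SCO | $d^{3.5}\delta^{-3}\epsilon^{-5}$ [1] | $\tilde{\mathcal O}(d\delta^{-3}\epsilon^{-5}\min\{d,\epsilon^{-2}\})$ | Corollary 4.4 |
| Convex SCO, value gap $\rho$ | $d\rho^{-4}$ [1] | $\tilde\Theta(d\rho^{-2})$ | Theorems 5.2, 5.4 |
| Convex SCO, stationarity | $d^3\delta^{-2.4}\epsilon^{-4}+d^{3.5}\delta^{-2}\epsilon^{-5}$ [1] | $\tilde\Theta((d+\delta^{-2})\epsilon^{-2})$ | Theorems 5.3, 5.4 |

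## 2 Related Work

We discuss optimization from inexact values first, and then the complexity of nonsmooth optimization.

### 2.1 Compositional and Multi-Fidelity Optimization

Wang et al. [2] gave non-asymptotic rates for SCO with a smooth outer function. Zhang and Lan [3] obtained the optimal first-order rate for the value gap when the layers are convex and the outer layers are monotone. Their method uses subgradients of the outer function in $\mathbb R^m$. Our convex method uses values only, and its complexity does not depend on $m$. The closest work on gradient-free SCO is [1].

Risteski and Li [9] determined how much uniform error convex optimization tolerates when a single accuracy is available. Theorem 4.2 uses the same principle of hiding a random direction, but also allows exact queries. Pougkakiotis and Kalogerias [11] analyzed inexact zeroth-order methods for nonsmooth problems, and Suvorikova et al. [12] optimized accuracy schedules for zeroth-order methods. Multi-fidelity methods have also been developed for global Lipschitz optimization [13] and for line search [14]. We are not aware of an earlier bound of order $\eta^2d$ on the number of accurate evaluations.

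### 2.2 Non-Asymptotic Analysis of Nonsmooth Optimization

Zhang et al. [4] and Davis et al. [5] find Goldstein stationary points by sampling gradients along segments. Cutkosky et al. [6] choose the segments by online learning. Our outer loop is a variant of these methods. Lin et al. [7] related randomized smoothing to the Goldstein subdifferential, and Kornowski and Shamir [8] obtained the complexity $\mathcal O(d\delta^{-1}\epsilon^{-3})$ for unbiased function values.

For convex objectives, optimal two-point rates appear in [15, 16]. Small gradients and subgradients are studied in [17, 18, 19]. Our restart scheme adapts the recursive regularization of Allen-Zhu [17] to a norm penalty.

## 3 Preliminaries

This section fixes the two oracle models, the stationarity criterion and the smoothing facts we need.

### 3.1 Notations and Assumptions

Norms are Euclidean, $\mathbb B_r(x)$ is a closed ball, and $\Pi$ denotes projection. The symbol $w$ denotes a uniform vector on the unit sphere, and $z$ a uniform vector in the unit ball. We write $[a]_B$ for $a$ clipped to $[-B,B]$. The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde hides logarithmic factors.

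Throughout, $\Phi$ is $L$-Lipschitz, $\Phi(x_0)-\inf\Phi\le\Delta$, and $0<\epsilon\le L$.

**Assumption 3.1 (multi-fidelity oracle).** There are accuracies $\eta_0>\dots>\eta_K\ge0$ and random functions $H_0,\dots,H_K$. Each $H_\ell(\cdot;\omega)$ is $L$-Lipschitz, and $\Phi^\ell=\mathbb E[H_\ell(\cdot;\omega)]$ satisfies $\sup_x|\Phi^\ell(x)-\Phi(x)|\le\eta_\ell$.

The gradients of $\Phi^\ell$ are not assumed to approximate those of $\Phi$.

**Assumption 3.2 (compositional oracle, as in [1]).** In (1), $\xi$ and $\zeta$ are independent. The maps $F(\cdot;\xi)$ and $G(\cdot;\zeta)$ have Lipschitz constants $L_f(\xi)$ and $L_g(\zeta)$, with $\mathbb EL_f^2\le G_f^2$ and $\mathbb EL_g^2\le G_g^2$. Moreover, $\mathbb E\|G(x;\zeta)-g(x)\|^2\le\sigma_0^2$ for all $x$. We put $L=G_fG_g$.

In either model, one call evaluates one random function at one point, with a fresh or previously drawn sample. The sample itself is not observed.

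### 3.2 Convergence Criteria for Nonsmooth Functions

Let $\partial\Phi$ be the Clarke subdifferential and $\partial_\delta\Phi(x)=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial\Phi(y)$. A point $x$ is **$(\delta,\epsilon)$-Goldstein stationary** if $\operatorname{dist}(0,\partial_\delta\Phi(x))\le\epsilon$ [4]. We say that a method *finds* such a point if it succeeds with probability at least $2/3$.

### 3.3 Randomized Smoothing

For a function $h$, write $h_r(x)=\mathbb E[h(x+rz)]$.

**Lemma 3.3.** Let $h\colon\mathbb R^d\to\mathbb R$ be $A$-Lipschitz.

(a) The function $h_r$ is $A$-Lipschitz, $|h_r-h|\le Ar$, and $\nabla h_r(x)=\frac dr\mathbb E[h(x+rw)w]\in\partial_rh(x)$.

(b) Every square-integrable $e$ satisfies $\|\mathbb E[e(w)w]\|^2\le\mathbb E[e(w)^2]/d$. Hence $\nabla h_r$ is $(A\sqrt d/r)$-Lipschitz and $\|\nabla h_r\|\le\sqrt d\,\sup|h|/r$.

(c) If $\phi$ is odd and $A$-Lipschitz on the sphere, then $\mathbb P(|\phi(w)|\ge t)\le2e^{-c_0dt^2/A^2}$ for a universal $c_0>0$. In particular, $\mathbb E\phi(w)^2\le CA^2/d$.

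Part (a) is from [24] and [7, Theorem 3.1]. Part (b) follows from Cauchy–Schwarz and $\mathbb E[ww^\top]=I/d$. Part (c) is concentration on the sphere [25, Theorem 5.1.4], which was applied to two-point estimators in [16].

## 4 Algorithms for Nonconvex Nonsmooth Multi-Fidelity Optimization

We describe MF-GFM, state its guarantee, and give the matching lower bound.

### 4.1 The Algorithms

For a sufficiently large universal constant $C_1$, set

$$r=\frac\delta3,\quad M=\left\lceil\frac{C_1(K+1)^2L^2}{\epsilon^2}\right\rceil,\quad N=\left\lceil\frac{10(\Delta+4Lr)}{r\epsilon}\right\rceil,\quad \Lambda=C_1\sqrt{\log M},$$

$$\tau=\frac r{dM},\quad B=\frac{\Lambda L}{\sqrt d},\quad \nu=\frac r{3(K+1)\Lambda},\quad \eta_*=\frac{\nu L}{\Lambda M}.$$

Put $k_0=d$ and $k_\ell=\lceil d\eta_{\ell-1}^2/\eta_*^2\rceil$ for $\ell\ge1$. With $H_{-1}=0$ and $\Phi^{-1}=0$, define

$$D_\ell=\Phi^\ell_r-\Phi^{\ell-1}_r .$$

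These functions are continuously differentiable and $2L$-Lipschitz. They sum to $\Phi_r^K$, and $|D_\ell|\le2\eta_{\ell-1}$ for $\ell\ge1$.

A *probe* estimates a directional derivative of $D_\ell$. It draws fresh $z,\omega,\omega'$, sets $h=H_\ell(\cdot;\omega)-H_{\ell-1}(\cdot;\omega')$, and returns

$$a_\ell(x,w)=\frac{h(x+rz+\tau w)-h(x+rz-\tau w)}{2\tau}.$$

Suppose that coarse gradients have been estimated at $p_1,\dots,p_{t-1}$ in the current epoch. Define

$$b_{\ell,t}=\frac1M\sum_{i<t}\nabla D_\ell(p_i). \tag{2}$$

For $\ell\ge1$, this is the accumulated error from ignoring level $\ell$. The algorithm never computes it. Since $D_\ell$ has small range, its derivative averages to nearly zero along any long segment. If $p_t$ were spread along the direction of $b_{\ell,t}$, the next error would be nearly orthogonal to (2) in expectation. The following two subroutines produce this effect.

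**Oriented direction.** Draw $w$ and a uniform $i\in\{1,\dots,M\}$. Set $a=[a_\ell(p_i,w)]_B$ if $i<t$, and $a=0$ otherwise. Return $u=w$ with probability $(1+a/B)/2$, and $u=-w$ otherwise.

**Walk.** Let $k=k_\ell$ and draw a uniform $j\in\{1,\dots,k\}$. Using independent oriented directions $u_i$ and independent uniform vectors $z,w_i$, return

$$V_{\ell,t}=\frac\nu{\sqrt k}\,(u_1+\dots+u_{j-1}+z+w_{j+1}+\dots+w_k). \tag{3}$$

> **Algorithm 1: MF-GFM**
>
> For $n=0,\dots,N-1$:
>
> 1. Set $q_1=0$. For $t=1,\dots,M$:
>    - Independently draw $s_t$ uniformly from $[0,1]$ and the walks $V_{1,t},\dots,V_{K,t}$. Let $V_t$ be the sum of the walks.
>    - Set $p_t=x_n+s_tq_t+V_t$.
>    - Set $v_t=\sum_{i=1}^d a_0(p_t,w_i)w_i$, using fresh directions and probes.
>    - Set $q_{t+1}=\Pi_{\mathbb B_r(0)}\big(q_t-rv_t/(L\sqrt M)\big)$.
> 2. Set $x_{n+1}=x_n+q_t$ for a uniform $t\in\{1,\dots,M\}$.
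>
> **Return** a uniform choice among $x_0,\dots,x_{N-1}$.

### 4.2 Convergence Analysis

Our main theorem bounds the number of calls at each level separately.

**Theorem 4.1.** Under Assumption 3.1, suppose that $\eta_K\le\delta\epsilon/(30\sqrt d)$ and, if $K\ge1$, that $\eta_0\le\eta_*$. Then Algorithm 1 finds a $(\delta,\epsilon)$-Goldstein stationary point of $\Phi$. It makes at most $4NMd$ calls to level $0$ and at most

$$4NM\left\lceil d\,\eta_{\ell-1}^2/\eta_*^2\right\rceil$$

calls to level $\ell\ge1$, where

$$NM=\mathcal O\left(\frac{(K+1)^2L^2(\Delta+L\delta)}{\delta\epsilon^3}\right),\qquad \eta_*=\Theta\left(\frac{\delta\epsilon^2}{(K+1)^3L\log M}\right).$$

For a given $K$, the threshold $\eta_*$ is independent of $d$. The next theorem shows that the factor $d\eta^2$ is necessary. It allows any family of accuracy levels.

**Theorem 4.2.** Let $\epsilon\le L/6$, $\Delta\ge24\delta\epsilon$, $0<\eta\le\delta\epsilon$ and $Q\ge2$. Consider a randomized method that makes at most $Q$ calls, of which at most $n$ go to levels with $\eta_\ell<\eta$. If it finds a $(\delta,\epsilon)$-Goldstein stationary point on every instance, then

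$$n+1>\frac{c\,d\,\eta^2}{\delta^2\epsilon^2\log Q}.$$

This holds even if $\Phi$ is convex, all levels are deterministic, the fine levels are exact, and the coarse levels also return subgradients.

Together, the two theorems determine the dimension dependence.

**Corollary 4.3.** Fix $L,\Delta,\delta,\epsilon$ as in Theorem 4.2.

(a) Given an $L$-Lipschitz surrogate with uniform error $\eta\le\delta\epsilon$, it suffices to make $\mathcal O(d)$ surrogate evaluations and $\mathcal O(1+\eta^2d)$ exact evaluations. Every method with polynomially many calls needs $\Omega(\eta^2d/\log d)-1$ exact evaluations.

(b) If every accuracy $\eta>0$ is available at cost $1+\eta^{-\alpha}$ per call, for a fixed $\alpha>0$, then the optimal total cost is $\tilde\Theta(d+d^{\alpha/2})$.

Monte Carlo approximation has $\alpha=2$, the largest exponent at which the cost remains nearly linear in $d$.

**Corollary 4.4.** Under Assumption 3.2, with $L_f\le G_f$ and $L_g\le G_g$ almost surely, a $(\delta,\epsilon)$-Goldstein stationary point of (1) can be found with

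$$\tilde{\mathcal O}\left(\frac{dL^2(\Delta+L\delta)}{\delta\epsilon^3}\left(1+\frac{G_f^2\sigma_0^2}{\delta^2\epsilon^2}\min\left\{d,\frac{L^2}{\epsilon^2}\right\}\right)\right)$$

oracle calls.

### 4.3 Discussion

The usual multilevel Monte Carlo estimator [10] does not give these bounds. Suppose that locally $\Phi(x)=\langle\theta,x\rangle$ for a unit vector $\theta$, and that the surrogate vanishes on the slab $|\langle\theta,x\rangle|\le\eta$, where $\eta\gg d^{-1/2}$. Random perturbations rarely leave the slab. The gradient correction therefore has variance of order $d$, although the two functions are close.

In contrast, $k$ accurate probes can orient a walk of unit length so that it drifts by about $\sqrt{k/d}$ along $\theta$. When $k\approx\eta^2d$, the walk leaves the slab and the surrogate reveals $\theta$.

The sign rule resembles the Barker proposal [21]. The analysis combines Lindeberg's replacement method with a potential argument as in Blackwell approachability [20]. The small finite-difference steps rely on the standard exact-arithmetic oracle model.

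## 5 Extensions to Convex Nonsmooth SCO

We now return to (1) under Assumption 3.2. The following condition is implied by the convexity assumption of [1].

**Assumption 5.1.** The function $f$ is convex and coordinatewise nondecreasing, and every coordinate of $g$ is convex.

Here one accurate estimate $y\approx g(x)$ can serve all directions. Given $s,R>0$, put $\tau'=s^2/(Rd\sqrt m)$. Draw independent $w\in\mathbb R^d$, $z\in\mathbb R^m$, $\xi$ and $\zeta$, and compute

$$h=\frac{G(x+sw;\zeta)-G(x-sw;\zeta)}{2s},\qquad \phi=\frac{F(y+G_gsz+\tau'h;\xi)-F(y+G_gsz-\tau'h;\xi)}{2\tau'}. \tag{4}$$

Let $v(x,y)$ be the sum of $d$ independent copies of $\phi w$. The noisy inner difference is shrunk before it enters $F$, so one inner sample per direction suffices.

To maintain $y$, we use a binary tree of differences, as in the variance reduction of Asi et al. [22]. For $t\ge1$, let $t'$ be $t$ with its lowest nonzero binary digit set to zero.

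> **Algorithm 2: Chain-GFM$(x_0,R,\lambda,T=2^J)$**, where $J\ge1$
>
> Set $s=R/\sqrt T$. Let $y_0$ average $n_0=1+\lfloor\sigma_0^2/(G_gs)^2\rfloor$ samples of $G(x_0;\zeta)$.
>
> For $t=0,\dots,T-1$:
>
> - If $t\ge1$, draw $n_t=1+\lfloor J\|x_t-x_{t'}\|^2/s^2\rfloor$ fresh samples and set $y_t=y_{t'}+\frac1{n_t}\sum_i\big(G(x_t;\zeta_i)-G(x_{t'};\zeta_i)\big)$.
> - Let $e_t$ be a subgradient of $\|\cdot-x_0\|$ at $x_t$.
> - Set $x_{t+1}=\Pi_{\mathbb B_R(x_0)}\big(x_t-\frac sL(v(x_t,y_t)+\lambda e_t)\big)$.
>
> **Return** $\bar x=\frac1T\sum_{t<T}x_t$.

### 5.1 Convergence Analysis

We first bound the value gap. Taking $\lambda=0$ gives the guarantee for $\Phi$ itself.

**Theorem 5.2.** Under Assumptions 3.2 and 5.1, let $0\le\lambda\le L$, $0<\rho\le LR$ and $\Psi=\Phi+\lambda\|\cdot-x_0\|$. For a suitable $T=\Theta(L^2R^2/\rho^2)$, Algorithm 2 satisfies $\mathbb E\Psi(\bar x)-\min_{\mathbb B_R(x_0)}\Psi\le\rho$. Its expected number of calls is

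$$\mathcal O\left(\Big(d+\log^2\frac{2LR}\rho\Big)\frac{L^2R^2}{\rho^2}+\frac{G_f^2\sigma_0^2}{\rho^2}\right).$$

Restarting with increasing penalties and shrinking radii yields a stationary point.

**Theorem 5.3.** Under Assumptions 3.2 and 5.1, with $\Delta\ge\delta\epsilon$, a restarted version of Algorithm 2 uses at most

$$\tilde{\mathcal O}\left(\frac{dL^2}{\epsilon^2}\right)+\mathcal O\left(\frac{G_f^2\sigma_0^2}{\delta^2\epsilon^2}\right)$$

calls. With probability at least $2/3$, its output lies within distance $\delta$ of a point with a subgradient of norm at most $\epsilon$, and so is $(\delta,\epsilon)$-Goldstein stationary. The bound does not depend on $m$.

Both terms in each bound are necessary.

**Theorem 5.4.** Let $d$ exceed a universal constant, $\epsilon\le L/32$ and $\Delta\ge64\delta\epsilon$. Under Assumptions 3.2 and 5.1, finding a $(\delta,\epsilon)$-Goldstein stationary point requires

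$$\Omega\left(\frac{dL^2}{\epsilon^2}+\frac{G_f^2\sigma_0^2}{\delta^2\epsilon^2}\right)$$

calls in the worst case. If a minimizer lies in $\mathbb B_R(x_0)$ and $\rho\le LR/256$, then reaching value gap $\rho$ with probability $2/3$ requires $\Omega((dL^2R^2+G_f^2\sigma_0^2)/\rho^2)$ calls in the worst case.

## 6 Conclusion

We determined, up to logarithmic factors, how the number of accurate evaluations in gradient-free nonsmooth optimization depends on the dimension and on the surrogate error. We also determined the zeroth-order complexity of convex nonsmooth SCO with a monotone outer function.

The multi-fidelity bounds do not match in $\delta$, $\epsilon$ and $\Delta$. Moreover, Theorem 4.2 concerns the multi-fidelity oracle, so we do not claim that Corollary 4.4 is optimal when the layers can be queried separately. It remains open whether $\eta_*$ can be raised from order $\delta\epsilon^2/L$ to order $\delta\epsilon$.

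---

Appendix A contains three auxiliary facts. Appendix B analyzes MF-GFM, Appendix C proves the lower bound and the corollaries of Section 4, and Appendix D treats convex SCO. The generic constant $C$ never depends on $C_1$.

## A Supporting Lemmas

**Lemma A.1.** For fixed $x$ and $\ell$, the probe $a=a_\ell(x,w)$ satisfies

$$\big|\mathbb E[a\mid w]-\langle\nabla D_\ell(x),w\rangle\big|\le\frac L{M\sqrt d},\qquad \mathbb Ea^2\le\frac{CL^2}d,\qquad \mathbb E(a-[a]_B)^2\le\frac{CL^2}{dM^2}.$$

*Proof.* The conditional mean is the central difference of $D_\ell$ with step $\tau$. Since $\nabla D_\ell$ is $(2L\sqrt d/r)$-Lipschitz, its error is at most $\tau L\sqrt d/r=L/(M\sqrt d)$.

With all other randomness fixed, $a$ is odd and $2L$-Lipschitz in $w$. Lemma 3.3(c) gives the second bound, and also

$$\mathbb E(|a|-B)_+^2\le\int_B^\infty4t\,e^{-c_0dt^2/(4L^2)}\,dt=\frac{8L^2}{c_0d}e^{-c_0\Lambda^2/4}.$$

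The exponential is at most $M^{-2}$ once $C_1^2\ge8/c_0$. ∎

**Lemma A.2.** Let $\Phi$ be convex and $\|\theta\|=1$. Suppose that every subgradient at every point $y$ has the form $-\beta_1\theta+\beta_2y/\|y\|$, where $\beta_1,\beta_2\ge0$, $2\beta_1+\beta_2\ge6\epsilon$, and $\beta_2=0$ if $\|y\|<8\delta$. Then every $(\delta,\epsilon)$-Goldstein stationary point satisfies $\langle\theta,x\rangle>\|x\|/2$.

*Proof.* The origin is not stationary, since every subgradient on $\mathbb B_\delta(0)$ equals $-\beta_1\theta$ with $\beta_1\ge3\epsilon$.

Let $x\ne0$ and $\hat x=x/\|x\|$, and suppose that $\langle\theta,\hat x\rangle\le1/2$. The unit vector $q=(\hat x-\theta)/\|\hat x-\theta\|$ satisfies

$$\langle-\theta,q\rangle=\langle\hat x,q\rangle=\|\hat x-\theta\|/2\ge1/2.$$

If $y\in\mathbb B_\delta(x)$ and $\|y\|\ge8\delta$, then $\big\|y/\|y\|-\hat x\big\|\le2\delta/\|y\|\le1/4$. Hence every subgradient on $\mathbb B_\delta(x)$ has inner product at least $\beta_1/2+\beta_2/4\ge3\epsilon/2$ with $q$. The same holds for their convex combinations. ∎

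For $\lambda\ge0$, define

$$\mathcal E_\lambda(x)=\sup_y\{\Phi(x)-\Phi(y)-\lambda\|y-x\|\}.$$

**Lemma A.3.** Let $\Phi$ be convex, $\mathcal E_\lambda(x)\le\kappa$ and $\lambda'>\lambda$. Then $\Phi+\lambda'\|\cdot-x\|$ has a global minimizer within distance $\kappa/(\lambda'-\lambda)$ of $x$. At that point, $\Phi$ has a subgradient of norm at most $\lambda'$.

*Proof.* We have $\Phi(y)+\lambda'\|y-x\|\ge\Phi(x)-\kappa+(\lambda'-\lambda)\|y-x\|$. Outside the stated ball, this exceeds $\Phi(x)$. A minimizer over the ball is therefore global, and its optimality condition gives the subgradient. ∎

## B Convergence Analysis of Algorithm 1

In the next two lemmas, fix $\ell\ge1$ and an iteration $t$, and condition on everything before that iteration. Write $b=b_{\ell,t}$, $k=k_\ell$, $\gamma=\nu/\sqrt k$ and $V=V_{\ell,t}$. The assumption $\eta_0\le\eta_*$ gives $k\le d$.

We first compute the effect of orienting a single direction.

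**Lemma B.1.** An oriented direction $u$ satisfies $\|\mathbb Eu\|\le1/\sqrt d$. For every $y$ and every continuously differentiable $2L$-Lipschitz function $D$,

$$\left|\frac{Bd}\gamma\big(\mathbb ED(y+\gamma u)-\mathbb ED(y+\gamma w)\big)-\langle b,\mathbb E\nabla D(y+\gamma z)\rangle\right|\le\frac{CL^2}M. \tag{5}$$

*Proof.* Let $\bar a(w)$ be the conditional mean, given $w$, of the number $a$ in the orientation rule. It is odd, and $|\bar a|\le B$. The density of $u$ relative to the uniform measure is

$$\tfrac12\big(1+\bar a(u)/B\big)+\tfrac12\big(1-\bar a(-u)/B\big)=1+\bar a(u)/B.$$

Thus $\mathbb Eu=\mathbb E[\bar a(w)w]/B$, and Lemma 3.3(b) gives the first claim. The density also gives

$$\mathbb ED(y+\gamma u)-\mathbb ED(y+\gamma w)=B^{-1}\mathbb E[\bar a(w)D(y+\gamma w)].$$

By (2), Lemma A.1 and Jensen's inequality, we can write $\bar a(w)=\langle b,w\rangle+e(w)$, where $e$ is odd and $\mathbb Ee^2\le CL^2/(dM^2)$. For the linear part, Lemma 3.3(a) gives

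$$\mathbb E[\langle b,w\rangle D(y+\gamma w)]=\frac\gamma d\langle b,\mathbb E\nabla D(y+\gamma z)\rangle.$$

In the term containing $e$, we may replace $w\mapsto D(y+\gamma w)$ by its odd part, which is $2L\gamma$-Lipschitz. Cauchy–Schwarz and Lemma 3.3(c) then give $|\mathbb E[e(w)D(y+\gamma w)]|\le CL^2\gamma/(dM)$. Multiplying by $d/\gamma$ proves (5). ∎

Let $W_\ell=\gamma(z+w_2+\dots+w_k)$ be the unoriented walk. Its law does not depend on the history.

**Lemma B.2.** For every $y$:

(a) $|\langle b,\mathbb E\nabla D_\ell(y+V)\rangle|\le CL^2/M$.

(b) $|\mathbb ED_0(y+V)-\mathbb ED_0(y+W_\ell)|\le\nu(2\|b\|+CL/M)$.

(c) $\mathbb P\big(\|V\|>r/(K+1)\big)\le1/M$.

*Proof.* (a) For $0\le j\le k$, let

$$Y_j=y+\gamma(u_1+\dots+u_j+w_{j+1}+\dots+w_k).$$

The points $Y_j$ and $Y_{j-1}$ differ only in the $j$-th summand. Condition on the other summands and apply (5) to $D_\ell$. The gradient in (5) is then evaluated at $y$ plus the walk (3) with index $j$. Averaging over $j$ makes the function values telescope:

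$$|\langle b,\mathbb E\nabla D_\ell(y+V)\rangle|\le\frac{Bd}{k\gamma}\big|\mathbb ED_\ell(Y_k)-\mathbb ED_\ell(Y_0)\big|+\frac{CL^2}M.$$

The difference of expectations is at most $4\eta_{\ell-1}$ in absolute value. Moreover,

$$\frac{Bd}{k\gamma}=\frac{\Lambda L}\nu\sqrt{\frac dk}\le\frac{\Lambda L\eta_*}{\nu\eta_{\ell-1}}=\frac{L^2}{M\eta_{\ell-1}}.$$

(b) Given $j$, replace the oriented directions in (3) by uniform ones, one at a time. By (5), the total change in expectation is at most $\frac{k\gamma}{Bd}(2L\|b\|+CL^2/M)$. Since $k\le d$ and $\Lambda\ge1$, we have $k\gamma/(Bd)\le\nu/L$.

(c) Given $j$, the summands in (3) are independent, have norm at most $1$, and have means of norm at most $1/\sqrt d$. Hence $\mathbb E[\|V\|\mid j]\le\gamma(\sqrt k+k/\sqrt d)\le2\nu$. Changing one summand changes $\|V\|$ by at most $2\gamma$. McDiarmid's inequality gives

$$\mathbb P\big(\|V\|>(2+\Lambda)\nu\big)\le e^{-\Lambda^2/2}\le1/M.$$

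Finally, $(2+\Lambda)\nu\le r/(K+1)$. ∎

Part (a) implies that the gradient errors accumulate no faster than independent noise.

**Lemma B.3.** For $\ell\ge1$ and $t\le M+1$, we have $\mathbb E\|b_{\ell,t}\|^2\le CL^2/M$.

*Proof.* By (2),

$$\|b_{\ell,t+1}\|^2\le\|b_{\ell,t}\|^2+\frac2M\langle b_{\ell,t},\nabla D_\ell(p_t)\rangle+\frac{4L^2}{M^2}.$$

Condition on the past, on $s_t$, and on the walks of the other levels. Then $p_t=y+V_{\ell,t}$ with $y$ fixed, so Lemma B.2(a) applies. Each expected increment is at most $CL^2/M^2$. Sum these bounds, starting from $b_{\ell,1}=0$. ∎

### B.1 Proof of Theorem 4.1

*Step 1: regret on the coarse level.* Fix an epoch $n$. Condition on everything up to and including the choice of $p_t$. By Lemmas A.1 and 3.3(b), $v_t$ has mean within $L/M$ of $\nabla D_0(p_t)$ and variance at most $CL^2$. Consequently $\mathbb E\|v_t\|^2\le CL^2$. Orthogonality of martingale differences gives

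$$\mathbb E\Big\|\frac1M\sum_tv_t-b_{0,M+1}\Big\|\le\frac{CL}{\sqrt M}.$$

The standard regret inequality for projected gradient descent on $\mathbb B_r(0)$ reads

$$\sum_t\langle v_t,q_t\rangle+r\Big\|\sum_tv_t\Big\|\le\frac{rL\sqrt M}2+\frac r{2L\sqrt M}\sum_t\|v_t\|^2.$$

Taking expectations yields

$$\frac1M\sum_t\mathbb E\langle\nabla D_0(p_t),q_t\rangle\le-r\,\mathbb E\|b_{0,M+1}\|+\frac{CrL}{\sqrt M}. \tag{6}$$

*Step 2: descent.* Define $P(y)=\mathbb ED_0(y+W_1+\dots+W_K)$, with independent unoriented walks. Integrating over $s_t$ gives

$$\mathbb E\langle\nabla D_0(p_t),q_t\rangle=\mathbb E\big[D_0(x_n+q_t+V_t)-D_0(x_n+V_t)\big].$$

Apply Lemma B.2(b) to one level at a time, and then use Lemma B.3 and $K\nu\le r$. The right side differs from $\mathbb E[P(x_n+q_t)-P(x_n)]$ by at most $CrL/\sqrt M$. By (6) and the choice of $x_{n+1}$,

$$r\,\mathbb E\|b_{0,M+1}\|\le\mathbb E[P(x_n)-P(x_{n+1})]+\frac{CrL}{\sqrt M}. \tag{7}$$

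Since $\mathbb E\|W_\ell\|\le\nu$, we have $P(x_0)\le\Phi(x_0)+\eta_0+2Lr$. Also $\inf P\ge\inf\Phi-\eta_0$ and $\eta_0\le Lr$. Therefore $P(x_0)-\inf P\le\Delta+4Lr$.

*Step 3: stationarity of the true objective.* By Lemma 3.3(b), $\|\nabla\Phi_r-\nabla\Phi_r^K\|\le\sqrt d\,\eta_K/r\le\epsilon/10$. Thus

$$\Big\|\frac1M\sum_t\nabla\Phi_r(p_t)\Big\|\le\sum_{\ell=0}^K\|b_{\ell,M+1}\|+\frac\epsilon{10}.$$

If $\|V_t\|\le r$, then $\|p_t-x_n\|\le2r$, so $\nabla\Phi_r(p_t)\in\partial_\delta\Phi(x_n)$. By Lemma B.2(c), this fails with probability at most $K/M$. When it fails, replace that gradient by any element of $\partial_\delta\Phi(x_n)$, which changes it by at most $2L$. The modified average belongs to $\partial_\delta\Phi(x_n)$.

Now apply Lemma B.3 and average (7) over the epochs. The output $x$ satisfies

$$\mathbb E\operatorname{dist}(0,\partial_\delta\Phi(x))\le\frac{\Delta+4Lr}{rN}+\frac{C(K+1)L}{\sqrt M}+\frac\epsilon{10}\le\frac\epsilon3$$

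for large $C_1$. Markov's inequality gives success probability at least $2/3$.

Finally, level $\ell$ is called only by probes of levels $\ell$ and $\ell+1$. With $k_{K+1}=0$, this takes at most $2k_\ell+2k_{\ell+1}\le4k_\ell$ calls per iteration. ∎

## C Lower Bound and Complexity Consequences

### C.1 Proof of Theorem 4.2

Take $x_0=0$ and a uniform unit vector $\theta$. Let $\kappa=\eta/(3\epsilon)$ and $\chi(t)=\operatorname{sign}(t)(|t|-\kappa)_+$. Define

$$\Phi(x)=3\epsilon\max\{-\langle\theta,x\rangle,\ 2\|x\|-24\delta\},\qquad \hat\Phi(x)=3\epsilon\max\{-\chi(\langle\theta,x\rangle),\ 2\|x\|-24\delta\}.$$

Both functions are $6\epsilon$-Lipschitz, and they differ by at most $\eta$. The function $\Phi$ is convex and has initial gap $24\delta\epsilon$. Its second branch is active only when $\|x\|\ge8\delta$, so Lemma A.2 applies. Levels with $\eta_\ell\ge\eta$ return $\hat\Phi$, and the other levels return $\Phi$.

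Suppose that $n+1\le cd\eta^2/(\delta^2\epsilon^2\log Q)$ for a small constant $c$. In particular, $n\le d/2$. Fix the method's internal randomness. Consider an ideal run, subject to the same budgets, in which coarse calls are answered using

$$\Phi^\circ(x)=3\epsilon\max\{0,\ 2\|x\|-24\delta\}.$$

This run depends on $\theta$ only through its inner products with the fine queries. Conditioned on those inner products so far, the component of $\theta$ orthogonal to the previous fine queries is rotation invariant. It has norm at most $1$ and lies in a space of dimension at least $d/2$.

For each query, and for the output, let $e$ be its normalized component in that space, or zero if the component vanishes. Lemma 3.3(c) and a union bound show that, with probability at least $3/4$, all these vectors satisfy $|\langle\theta,e\rangle|\le C\sqrt{\log Q/d}$.

Each query or output $x$ lies in the span of at most $n+1$ orthonormal vectors of this kind. On the above event, for small $c$,

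$$|\langle\theta,x\rangle|\le C\sqrt{\frac{(n+1)\log Q}d}\,\|x\|\le\frac\kappa{25\delta}\|x\|. \tag{8}$$

If $\|x\|\le24\delta$, then $|\langle\theta,x\rangle|<\kappa$, so $\hat\Phi=\Phi^\circ$ near $x$. If $\|x\|>24\delta$, both functions equal their second branch near $x$. By induction, the ideal run coincides with the real run.

Since $\kappa\le\delta/3$, inequality (8) and Lemma A.2 show that the output is not stationary. The method therefore fails with probability at least $3/4$ for some $\theta$. ∎

### C.2 Proof of Corollary 4.3

(a) Apply Theorem 4.1 with $K=1$, $\eta_0=\eta$ and $\eta_1=0$. Here $\eta_*$ is a constant. If $\eta>\eta_*$, use the exact level alone, which takes $\mathcal O(d)=\mathcal O(\eta^2d)$ calls. The lower bound is Theorem 4.2.

(b) Take $K=\lceil\log_2\sqrt d\rceil$ and $\eta_\ell=2^{-\ell}\eta_*$. Since $\eta_*\le\delta\epsilon/30$, Theorem 4.1 applies. We have $k_\ell\le8d\,4^{-\ell}$, so the total cost is at most

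$$32NMd\sum_{\ell=0}^K4^{-\ell}\big(1+2^{\alpha\ell}\eta_*^{-\alpha}\big)=\tilde{\mathcal O}(d+d^{\alpha/2}).$$

Conversely, a method with cost budget $Q$ makes at most $Q$ calls. Theorem 4.2 with $\eta=\delta\epsilon$ gives $Q=\tilde\Omega(d)$.

Next, let $\eta=\delta\epsilon\sqrt{\log Q/(cd)}$, with $c$ from Theorem 4.2. If $\eta>\delta\epsilon$, then $Q$ is exponential in $d$. Otherwise, the theorem rules out $n=0$. Some call then costs at least $\eta^{-\alpha}$, and $Q=\tilde\Omega(d^{\alpha/2})$. ∎

### C.3 Proof of Corollary 4.4

The random function $H(x)=F\big(\frac1n\sum_{i=1}^nG(x;\zeta_i);\xi\big)$ is $L$-Lipschitz, and $|\mathbb EH(x)-\Phi(x)|\le G_f\sigma_0/\sqrt n$. Accuracy $\eta$ therefore costs $\mathcal O(1+G_f^2\sigma_0^2/\eta^2)$ calls.

The levels chosen in C.2(b) give a total of $\tilde{\mathcal O}\big(NMd(1+G_f^2\sigma_0^2/\eta_*^2)\big)$ calls. A single level with $\eta_0=\delta\epsilon/(30\sqrt d)$ gives $\mathcal O\big(NMd(1+dG_f^2\sigma_0^2/(\delta\epsilon)^2)\big)$ calls. Use the better choice. ∎

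## D Extensions to Convex Nonsmooth Functions

We first show that (4) gives an approximate subgradient.

**Lemma D.1.** If $s\le R$ and $\|x'-x\|\le2R$, then $v=v(x,y)$ satisfies $\mathbb E\|v\|^2\le CL^2$ and

$$\langle\mathbb Ev,x'-x\rangle\le\Phi(x')-\Phi(x)+2G_f\|y-g(x)\|+3Ls.$$

*Proof.* Let $\tilde f=f_{G_gs}$, $\pi=\nabla\tilde f(y)$ and $\psi=\langle\pi,g(\cdot)\rangle$. Monotonicity gives $\pi\ge0$, so $\psi$ is convex and $L$-Lipschitz. Convexity also gives $f\le\tilde f\le f+Ls$ and $\psi\le\psi_s\le\psi+Ls$.

Averaging (4) over $z$ and $\xi$ gives a central difference of $\tilde f$. By Lemma 3.3(b) in dimension $m$,

$$\big|\mathbb E[\phi\mid w,\zeta]-\langle\pi,h\rangle\big|\le\frac{\tau'\sqrt m\,G_f}{2G_gs}\|h\|^2.$$

We have $d\,\mathbb E[\langle\pi,h\rangle w]=\nabla\psi_s(x)$ and $\mathbb E\|h\|^2\le G_g^2$. Hence $\|\mathbb Ev-\nabla\psi_s(x)\|\le Ls/(2R)$. Therefore

$$\begin{aligned}
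\langle\mathbb Ev,x'-x\rangle&\le\psi(x')-\psi(x)+2Ls\\
&=\langle\pi,g(x')-y\rangle+\langle\pi,y-g(x)\rangle+2Ls\\
&\le\tilde f(g(x'))-\tilde f(y)+G_f\|y-g(x)\|+2Ls\\
&\le\Phi(x')-\Phi(x)+2G_f\|y-g(x)\|+3Ls.
\end{aligned}$$

For fixed $z,\xi,\zeta$, the function $\phi$ is odd and $L_f(\xi)L_g(\zeta)$-Lipschitz in $w$. Thus $\mathbb E\phi^2\le CL^2/d$, and $\mathbb E\|v\|^2\le\|\mathbb Ev\|^2+d\,\mathbb E\phi^2\le CL^2$. ∎

### D.1 Proof of Theorem 5.2

*Tracking error.* The vector $y_t-g(x_t)$ is the sum of the sampling errors at the deterministic indices $t,t',t'',\dots,0$. These errors are martingale differences. The error at index $0$ has second moment at most $G_g^2s^2$. There are at most $J$ others, each with conditional second moment at most $G_g^2s^2/J$. Hence $\mathbb E\|y_t-g(x_t)\|^2\le2G_g^2s^2$.

*Value gap.* Let $x'\in\mathbb B_R(x_0)$ be either deterministic or an iterate $x_i$ with $i\le t$. Lemma D.1 and nonexpansiveness of the projection give, for a universal constant $C_2$,

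$$\mathbb E\|x_{t+1}-x'\|^2\le\mathbb E\|x_t-x'\|^2+\frac{2s}L\mathbb E[\Psi(x')-\Psi(x_t)]+C_2s^2. \tag{9}$$

Put

$$A_t=\frac{2s}L\Big(\mathbb E\Psi(x_t)-\min_{\mathbb B_R(x_0)}\Psi\Big)+C_2s^2.$$

Summing (9) with $x'$ a minimizer over the ball yields $\sum_{t<T}A_t\le CR^2$. By convexity, the expected gap of $\bar x$ is at most $CLR/\sqrt T$. This is at most $\rho$ for a suitable $T=\Theta(L^2R^2/\rho^2)$.

*Number of calls.* We now compare with an earlier iterate, as in [23]. Taking $x'=x_i$ in (9) gives

$$\mathbb E\|x_t-x_i\|^2\le(t-i)A_i\qquad(t\ge i).$$

Fix a power of two $k<T$ and consider the indices with $t-t'=k$. Their parents $t'$ are distinct multiples of $2k$. For $t'>0$, average the inequality $\|x_t-x_{t'}\|^2\le2\|x_t-x_i\|^2+2\|x_{t'}-x_i\|^2$ over $t'-k<i\le t'$. This gives

$$\mathbb E\|x_t-x_{t'}\|^2\le6\sum_{t'-k<i\le t'}A_i.$$

These intervals are disjoint, and the index with $t'=0$ contributes at most $R^2$. Each of the $J$ values of $k$ therefore contributes at most $CR^2$. It follows that

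$$\mathbb E\sum_{t\ge1}n_t\le T+CJ^2R^2/s^2=\mathcal O(J^2T).$$

The initial batch has size $\mathcal O(1+G_f^2\sigma_0^2/\rho^2)$, and the estimators $v(x_t,y_t)$ use $4dT$ calls. ∎

### D.2 Proof of Theorem 5.3

Let $S=\lceil\log_2(2\Delta/(\delta\epsilon))\rceil$ and set

$$\Delta_j=2^{-j}\Delta,\quad \lambda_j=\frac{j\epsilon}{2S},\quad R_j=\frac{2S\Delta_{j-1}}\epsilon,\quad \beta_j=\frac1{20}\Big(\frac1S+2^{-(S-j)/2}\Big).$$

Starting from $x^0=x_0$, obtain $x^j$ for $j=1,\dots,S$ by running Algorithm 2 with center $x^{j-1}$, radius $R_j$, penalty $\lambda_j$ and accuracy $\rho_j=\beta_j\Delta_j$.

Initially, $\mathcal E_0(x^0)\le\Delta_0$. Suppose that $\mathcal E_{\lambda_{j-1}}(x^{j-1})\le\Delta_{j-1}$. By Lemma A.3, the ball used at stage $j$ contains a global minimizer of the penalized objective. Theorem 5.2 and Markov's inequality show that, with conditional probability at least $1-\beta_j$,

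$$\Phi(x^j)+\lambda_j\|x^j-x^{j-1}\|\le\Phi(y)+\lambda_j\|y-x^{j-1}\|+\Delta_j\quad\text{for all }y.$$

The triangle inequality then gives $\mathcal E_{\lambda_j}(x^j)\le\Delta_j$.

Since $\sum_j\beta_j<1/4$, we have $\mathcal E_{\epsilon/2}(x^S)\le\delta\epsilon/2$ with probability at least $3/4$. Lemma A.3 with $\lambda'=\epsilon$ gives a point within distance $\delta$ of $x^S$ with the required subgradient.

For the cost, $\beta_j\ge1/(20S)$ gives $R_j/\rho_j\le80S^2/\epsilon$. Also, $\beta_j\ge2^{-(S-j)/2}/20$ and $\Delta_S\ge\delta\epsilon/4$ give

$$\sum_j\rho_j^{-2}\le\frac{400}{\Delta_S^2}\sum_j2^{-(S-j)}=\mathcal O(\delta^{-2}\epsilon^{-2}).$$

The expected total number of calls is therefore

$$\mathcal O\left(S^5\Big(d+\log^2\frac{2SL}\epsilon\Big)\frac{L^2}{\epsilon^2}+\frac{G_f^2\sigma_0^2}{\delta^2\epsilon^2}\right).$$

Stopping at twelve times this bound adds at most $1/12$ to the failure probability. ∎

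### D.3 Proof of Theorem 5.4

Take $x_0=0$. It suffices to treat $G_f=G_g=1$. The general case follows by replacing $G$ with $G_gG$ and $F(y)$ with $LF(y/G_g)$. Let $Q$ be the call budget. We prove the two terms separately.

*The inner-noise term.* Let $F(y)=\max\{y_1,y_2\}$ and

$$G(x;\zeta)=(2\epsilon x_1-\mu-\zeta)\,(1,-1),\qquad \zeta\sim\mathcal N(0,\sigma_0^2/2),\qquad \mu=\pm4\delta\epsilon.$$

The assumptions hold, and $\Phi(x)=|2\epsilon x_1-\mu|$. Every $(\delta,\epsilon)$-Goldstein stationary point satisfies $|x_1-\mu/(2\epsilon)|\le\delta$, so it determines the sign of $\mu$.

All responses can be generated from $Q$ independent samples of $\mathcal N(\mu,\sigma_0^2/2)$. The Kullback–Leibler divergence between the two cases is thus at most $64Q\delta^2\epsilon^2/\sigma_0^2$. Pinsker's inequality gives $Q=\Omega(\sigma_0^2/(\delta\epsilon)^2)$.

*The dimension term.* This is a Gaussian version of the linear construction in [15]. Put $a=6\epsilon$ and draw $\mu\sim\mathcal N(0,a^2I/d)$. Let $F(y)=y$ and

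$$G(x;\zeta)=\langle\zeta-\mu,x\rangle+8\epsilon(\|x\|-8\delta)_+,\qquad \zeta\sim\mathcal N(0,I/(4d)).$$

For large $d$, the event $4\epsilon\le\|\mu\|\le8\epsilon$ has probability at least $0.9$. On this event, $(\mathbb EL_g^2)^{1/2}\le1/2+16\epsilon\le1$ and the initial gap is at most $64\delta\epsilon$. Moreover, Lemma A.2 applies with $\theta=\mu/\|\mu\|$. The normalized output $\hat x$ of a successful method, taken to be zero if the output is zero, must therefore satisfy

$$\mathbb E\langle\mu,\hat x\rangle^2\ge0.6\,(2\epsilon)^2=a^2/15. \tag{10}$$

Orthogonalize each inner query against the earlier queries that used the same sample. Each call then reveals at most one new number $\langle\mu-\zeta,e\rangle$, where $e$ is a unit vector determined by the past. Given $\mu$ and the past, its noise is $\mathcal N(0,1/(4d))$.

The posterior of $\mu$ is consequently Gaussian, with some mean $\bar\mu$ and covariance

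$$\Sigma=\Big(\frac d{a^2}I+4d\sum ee^\top\Big)^{-1}.$$

Since $\operatorname{tr}\Sigma\ge d^2/\operatorname{tr}\Sigma^{-1}\ge a^2(1-4a^2Q/d)$, we have $\mathbb E\|\bar\mu\|^2=a^2-\mathbb E\operatorname{tr}\Sigma\le4a^4Q/d$. Together with $\Sigma\preceq a^2I/d$, this gives

$$\mathbb E\langle\mu,\hat x\rangle^2\le\frac{4a^4Q}d+\frac{a^2}d.$$

Comparing with (10) yields $Q=\Omega(d/\epsilon^2)$.

*The value gap.* Both families have a minimizer within distance $8\delta$ of the origin. Set $\delta=R/8$ and $\epsilon=\rho/\delta$. By Lemma A.3 with $\lambda=0$ and $\lambda'=\epsilon$, every point with value gap at most $\rho$ is $(\delta,\epsilon)$-Goldstein stationary. The two bounds above give the claim. ∎
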